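\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\bF}{{\boldsymbol{\mathcal{F}}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf How much can dependence between insurance lines change\\ optimal dividends and survival under dynamic reinsurance?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a compound Poisson insurer whose lines have a thinning-dependence structure and are reinsured separately and dynamically, and compare it with an insurer whose lines are the same but independent. Without reinsurance, dependence is known to lower the survival probability. We show that under dynamic reinsurance it can multiply, or divide, both the optimal survival probability $\varphi$ and the optimal dividend value $V$ by an arbitrarily large factor, already for three exponential lines. The classical comparison is replaced by the power law
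$\varphi^\perp(x/\ell)^{\ell}\le\varphi(x)\le\varphi^\perp(x)^{1/\rho}$.
Here $\perp$ refers to independent lines, $\rho$ is the largest eigenvalue of the correlation matrix of the claim numbers, and $\ell$ is the largest number of lines that one event can hit. Corresponding bounds are proved for $V$. They hold for all claim distributions and all families of contracts. For given $\ell$ they are exact: the pairs $(\varphi^\perp(0),\varphi(0))$ are dense in the region $\{(\xi,\zeta)\in[0,1]^2:\xi^\ell\le\zeta\le\xi^{1/\ell}\}$.
\end{abstract}

\section{Introduction}

Consider an insurer that runs several lines of business, pays dividends, and continually adjusts a separate reinsurance contract for each line. One event, such as a storm, may produce claims in several lines at once. This is the model of \citet{MZa}. Now keep the claim process of each line, and hence every premium, as it is, but make the lines independent. Is the insurer better off, and by how much? Three groups of earlier results bear on this question.

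\smallskip\noindent\textbf{Dividends and survival under dynamic reinsurance}:
For one compound Poisson line, \citet{Schmidli} and \citet{HV} maximized the survival probability over proportional and excess-of-loss contracts, respectively. \citet{AM} characterized the optimal dividend value through viscosity solutions and proved that a band strategy is optimal. Vectors of contracts were studied by \citet{MZb} for survival with independent lines, and by \citet{MZa} for dividends with dependent lines. These papers work with one dependence structure at a time.

\smallskip\noindent\textbf{Control under the thinning-dependence structure}:
The thinning structure \citep{WY} contains the common shock models. Explicit optimal contracts are known for the adjustment coefficient \citep{WLY} and in the diffusion approximation; see \citet{BCZ} for ruin, \citet{HLY} for drawdown and \citet{CYW} for dividends. In the diffusion approximation, dependence leaves the drift of each contract unchanged and raises its variance. It is therefore harmful whenever the value function is concave.

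\smallskip\noindent\textbf{Comparison of dependent and independent lines}:
For uncontrolled risk processes, \citet{CM} and \citet{Frostig} showed that dependence between the claim arrivals increases the ruin probability. For two uncontrolled lines, \citet[Proposition 4.1]{GGM} bound the change by a quantity that grows exponentially with the initial capital. We know of no such comparison for the optimally reinsured compound Poisson process.

\smallskip
In this paper we give that comparison, and it contradicts what the above results suggest. Every dependent portfolio, once rescaled and joined by one independent line, can be made arbitrarily more valuable than its independent counterpart (Corollary \ref{cor}). The effect is nevertheless limited by power laws (Theorems \ref{thm:surv} and \ref{thm:div}). The gain is controlled by the correlations of the claim numbers, and the loss by the largest number of simultaneous claims. Theorem \ref{thm:range} finds the exact range of the effect at zero capital.

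The reason for the gain is that an insurer with little capital cannot be ruined twice. It may retain several catastrophe lines for their premium, knowing that a claim in any of them is fatal, and it then prefers their claims to coincide. Without reinsurance, this advantage is paid back later, when the capital would have withstood one claim but not several. With dynamic reinsurance, the lines can be ceded before that time comes.

The main results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:num}. The proofs are in Appendix A.

\section{Model and problem formation}

There are $n$ lines and $m$ classes of events. Events of class $k$ arrive according to a Poisson process with intensity $\beta_k>0$. Such an event causes a claim in line $j$ with probability $p_{kj}$, independently for different $j$. The claims of line $j$ are distributed as a random variable $U_j>0$ with finite mean. As in \citet{WY}, all arrivals, thinnings and severities are independent.

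An event is described by a vector $u\in[0,\infty)^n$, where $u_j$ is the claim in line $j$, and $u_j=0$ if that line is not hit. We write $|u|=\sum_ju_j$. Let $\nu$ be the intensity measure of these vectors; its total mass is $\beta=\sum_k\beta_k$. Put
\[
\lambda_j=\lambda_{jj}=\sum_{k}\beta_kp_{kj},\qquad
\lambda_{ij}=\sum_k\beta_kp_{ki}p_{kj}\quad(i\ne j),\qquad
\mu=\sum_j\lambda_jE(U_j).
\]
We assume that every $\lambda_j$ is positive. The portfolio is called \emph{dependent} if $\lambda_{ij}>0$ for some $i\neq j$.

\begin{defn}
Let $\rho$ be the largest eigenvalue of $(\lambda_{ij}/\sqrt{\lambda_i\lambda_j})_{i,j}$, which is the correlation matrix of the claim numbers of the lines over any period. Let
$\ell=\max_k\#\{j:p_{kj}>0\}$.
\end{defn}

The Cauchy--Schwarz inequality gives $1\le\rho\le\ell\le n$.

\subsection{Control strategy}

For each line, let $\mathcal F_j$ be any family of Borel retained loss functions $R$, with $0\le R(\alpha)\le\alpha$, that contains the identity. The standard families are:
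\begin{itemize}
\item[(1)] $\mathcal F_P$, with $R(\alpha)=b\alpha$, $0\le b\le1$;
\item[(2)] $\mathcal F_{XL}$, with $R(\alpha)=\alpha\wedge M$, $0\le M\le\infty$;
\item[(3)] $\mathcal F_{LXL}$, with $R(\alpha)=\alpha\wedge M+(\alpha-M-M')^+$, $0\le M,M'\le\infty$.
\end{itemize}
Under $\bR=(R_1,\dots,R_n)\in\bF=\mathcal F_1\times\dots\times\mathcal F_n$, an event costs the insurer $Z_\bR(u)=\sum_jR_j(u_j)$. The insurer and the reinsurer use the expected value principle with loadings $0<\eta<\eta_1$. The gross and net premium rates are thus
\begin{equation}\label{prem}
p=(1+\eta)\mu,\qquad p_\bR=p-(1+\eta_1)(\mu-\mu_\bR),\qquad\text{where }\mu_\bR=\int Z_\bR\,d\nu .
\end{equation}

A strategy $\pi=(\bR,D)$ consists of an $\bF$-valued process $(\bR_t)$ and a process $(D_t)$ of cumulative dividends. The first is predictable, jointly with the claim size. The second is adapted, nondecreasing and left continuous, with $D_0=0$. If the events $u^{(i)}$ occur at times $t_i$, the surplus and the ruin time are
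\[
X_t=x+\int_0^tp_{\bR_s}\,ds-\sum_{t_i\le t}Z_{\bR_{t_i}}(u^{(i)})-D_t,
\qquad \tau=\inf\{t\ge0:X_t<0\}.
\]
A dividend payment is not allowed to make the surplus negative.

\subsection{Problem formation}

For $x\ge0$ and a discount rate $\delta>0$, define
\[
V(x)=\sup_\pi V^\pi(x),\quad V^\pi(x)=E_x\int_{[0,\tau)}e^{-\delta s}\,dD_s,
\qquad
\varphi(x)=\sup_{\pi:\,D\equiv0}P_x(\tau=\infty).
\]

\begin{defn}
The \emph{independent counterpart} of a portfolio has the same severities, families and loadings. It has $n$ classes, and the $j$th class has intensity $\lambda_j$ and causes a claim in line $j$ only. Its quantities are marked with $\perp$.
\end{defn}

The rates $p_\bR$ are the same in both portfolios. Our problem is to compare $(V,\varphi)$ with $(V^\perp,\varphi^\perp)$.

\begin{remark}\label{rem:static}
If no reinsurance is available, then $\varphi(0)=\varphi^\perp(0)=\eta/(1+\eta)$ and $\varphi\le\varphi^\perp$. This classical comparison follows from the Pollaczek--Khinchine formula \citep[Chapter IV]{AA} and the inequality $(|u|-y)^+\ge\sum_j(u_j-y)^+$ for $y\ge0$.
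\end{remark}

\subsection{The HJB equation in logarithmic form}

For a function $W$ that vanishes on $(-\infty,0)$, the operator in the Hamilton--Jacobi--Bellman (HJB) equation is
\[
\mathcal L_\bR(W)(x)=p_\bR W'(x)-(\delta+\beta)W(x)+\int W(x-Z_\bR)\,d\nu .
\]
We work with $q=W'/W$. For a bounded Borel function $q:[0,\infty)\to[0,\infty)$, put
\[
k_q(x,y)=\begin{cases}\int_{x-y}^xq(s)\,ds,&0\le y\le x,\\ \infty,&y>x,\end{cases}
\qquad
J_\bR q(x)=\int\big(1-e^{-k_q(x,Z_\bR)}\big)\,d\nu .
\]
If $W(x)=\exp\int_0^xq$ for $x\ge0$, and $W'$ stands for $qW$, then
\begin{equation}\label{LJ}
\mathcal L_\bR(W)=(p_\bR\,q-\delta-J_\bR q)\,W .
\end{equation}
This leads to the operator
\[
T_\delta q(x)=\inf_{\bR\in\bF:\;p_\bR>0}\frac{\delta+J_\bR q(x)}{p_\bR},\qquad\delta\ge0 .
\]
For $\delta>0$, let $\Phi$ be the positive root of Lundberg's equation for the unreinsured portfolio,
\begin{equation}\label{Phi}
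p\Phi-\int\big(1-e^{-\Phi|u|}\big)\,\nu(du)=\delta .
\end{equation}
Then $\Phi\ge\delta/p$, and $\delta/\Phi\to\eta\mu$ as $\delta\downarrow0$.

\section{Main results}\label{sec:main}

We first express $\varphi$ and $V$ through a fixed point of $T_\delta$. We then compare the fixed points of the two portfolios, and finally show that the comparison is sharp.

The first two statements are tools, and they adapt familiar ideas. Monotone iteration for the derivative of a value function is used by \citet{HV}. Without reinsurance, the function $\kappa_\delta$ below is the logarithmic derivative of the scale function $W$. Its monotonicity is then known from excursion theory, and $W(x)/W'(b)$ is the value of a barrier at $b$; see \citet{KKR} and \citet{APP}.

\begin{lemma}\label{lem:kappa}
For each $\delta\ge0$, the operator $T_\delta$ has a bounded nonincreasing fixed point $\kappa_\delta\ge0$ with the following properties.
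\begin{itemize}
\item[(a)] If $q\ge0$ is bounded and Borel and $q\le T_\delta q$, then $q\le\kappa_\delta$.
\item[(b)] $\kappa_\delta\ge\Phi$ for $\delta>0$, and $\kappa_\delta\downarrow\kappa_0$ as $\delta\downarrow0$.
\end{itemize}
\end{lemma}

\begin{prop}\label{prop:rep}
For every $x\ge0$:
\begin{itemize}
\item[(a)] $B(x)\le V(x)\le x+B(x)$, where $B(x)=\sup_{b\ge x}\kappa_\delta(b)^{-1}\exp\big(-\int_x^b\kappa_\delta\big)$;
\item[(b)] $\varphi(x)=\exp\big(-\int_x^\infty\kappa_0\big)$;
\item[(c)] $\delta V(x)\to\eta\mu\,\varphi(x)$ as $\delta\downarrow0$.
\end{itemize}
\end{prop}

The correlation matrix enters through the next inequality.

\begin{lemma}\label{lem:spec}
Let $f_1,\dots,f_n:[0,\infty)\to[0,\infty]$ be Borel functions with $f_j(0)=0$. Then
\[
\int\Big(1-e^{-\frac1\rho\sum_jf_j(u_j)}\Big)\,\nu(du)\ \ge\ \frac1\rho\sum_j\int\big(1-e^{-f_j(u_j)}\big)\,\nu(du).
\]
\end{lemma}

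\begin{prop}[Comparison with independent lines]\label{prop:comp}
For all $\delta\ge0$ and $x\ge0$,
\[
\kappa_\delta(x)\ge\frac1\rho\,\kappa^\perp_\delta(x)+\Big(1-\frac1\rho\Big)\frac\delta p
\qquad\text{and}\qquad
\kappa_\delta^\perp(x)\ge\kappa_\delta(\ell x).
\]
\end{prop}

This gives our two general bounds. They need no further assumption on the severities or on $\bF$, and they do not require a barrier strategy to be optimal.

\begin{theorem}\label{thm:surv}
For every $x\ge0$,
\[
\varphi^\perp(x/\ell)^{\ell}\ \le\ \varphi(x)\ \le\ \varphi^\perp(x)^{1/\rho}.
\]
In particular, the minimal ruin probabilities $\psi=1-\varphi$ and $\psi^\perp=1-\varphi^\perp$ satisfy
$\psi^\perp(x)/\rho\le\psi(x)\le\ell\,\psi^\perp(x/\ell)$.
\end{theorem}

\begin{theorem}\label{thm:div}
Let $K=\min\{p/\delta,\ e/\Phi\}$. For every $x\ge0$,
\[
V(x)\le x+K^{1-1/\rho}\,V^\perp(x)^{1/\rho},
\qquad
V^\perp(x)\le x+K^{1-1/\ell}\,V(\ell x)^{1/\ell}.
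\]
In particular, $\big(V^\perp(0)/K\big)^{\ell}\le V(0)/K\le\big(V^\perp(0)/K\big)^{1/\rho}$.
\end{theorem}

To show that powers really occur, we combine a block $A$ of ordinary lines with an independent block $C$ of catastrophe lines.

\begin{defn}\label{def:block}
Let $A$ and $C$ be two portfolios with arbitrary thinning structures and intensity measures $\nu_A$ and $\nu_C$. Suppose that the severities in $A$ have a finite exponential moment. Put
\[
Q=\min\Big\{\int(\bb\cdot u)^2\,\nu_A(du):\ \bb\ge0,\ \int\bb\cdot u\,\nu_A(du)=1\Big\},
\qquad \Lambda=\nu_C(u\ne0).
\]
Fix $h>0$. For small $\eps>0$, let $L=\log(1/\eps)$. The \emph{$\eps$-portfolio} is the independent union of $A$ and a rescaled copy of $C$, in which the intensities are multiplied by $h\eps^2/(2L)$ and the severities by $1/\eps$. Its loadings are
\[
\eta_1=\eps,\qquad\eta=\eps-\frac{(1+\eps)m_\eps}{\mu_A+m_\eps},
\]
where $\mu_A$ and $m_\eps$ are the expected claims per unit time of $A$ and of the rescaled block.
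\end{defn}

Since $m_\eps$ is a constant multiple of $\eps/L$, we have $0<\eta<\eta_1$ for small $\eps$.

\begin{prop}\label{prop:block}
Suppose that every line uses $\mathcal F_P$, or that the severities in $A$ are constant and every line uses one of $\mathcal F_P$, $\mathcal F_{XL}$, $\mathcal F_{LXL}$. Then, for each fixed $x\ge0$, the $\eps$-portfolio satisfies
\[
\lim_{\eps\downarrow0}\varphi(x)=e^{-hQ\Lambda},\qquad
\lim_{\eps\downarrow0}\varphi^\perp(x)=e^{-hQ^\perp\Lambda^\perp}.
\]
\end{prop}

Dependence within $A$ raises $Q$, while dependence within $C$ lowers $\Lambda$. The same dependence structure can therefore act in either direction.

\begin{cor}\label{cor}
Take any dependent portfolio whose severities have an exponential moment, use proportional reinsurance, and fix $x\ge0$. By rescaling its intensities and severities, adding one independent line with exponential claims, and choosing $\eta,\eta_1,\delta$, the ratios
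\[
\varphi(x)/\varphi^\perp(x)\qquad\text{and}\qquad V(x)/V^\perp(x)
\]
can both be made arbitrarily large. They can also both be made arbitrarily small.
\end{cor}

\begin{theorem}\label{thm:range}
Fix an integer $\ell_0\ge2$ and one of the families $\mathcal F_P$, $\mathcal F_{XL}$, $\mathcal F_{LXL}$, to be used in all lines.
\begin{itemize}
\item[(a)] The closure of the set of pairs $(\varphi^\perp(0),\varphi(0))$, over all portfolios with $\ell\le\ell_0$ and all loadings, is
\[
\big\{(\xi,\zeta)\in[0,1]^2:\ \xi^{\ell_0}\le\zeta\le\xi^{1/\ell_0}\big\}.
\]
Portfolios with $\ell_0+1$ lines already give the whole region.
\item[(b)] Fix $x\ge0$. For portfolios with $\rho=\ell=\ell_0$, neither inequality of Theorem \ref{thm:div} remains true if $1/\ell_0$ is replaced by a number $\theta>1/\ell_0$, even when the last term is multiplied by a constant.
\end{itemize}
\end{theorem}

Without reinsurance, the region in (a) collapses to the diagonal, by Remark \ref{rem:static}.

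\section{Numerical results}\label{sec:num}

\begin{example}
Example 4.1 of \citet{MZa} has $(\beta_1,\beta_2,\beta_3)=(8,4,5)$ and
\[
(p_{kj})=\begin{pmatrix}1&0.06&0.05\\0.03&1&0.01\\0.007&0.005&1\end{pmatrix}.
\]
The claim intensities of the lines are $8.155$, $4.505$ and $5.44$. The correlations for the pairs $(1,2)$, $(1,3)$ and $(2,3)$ are about $0.099$, $0.065$ and $0.018$. Hence $\ell=3$ and $\rho\approx1.127$. For all severities, loadings and families of contracts, Theorem \ref{thm:surv} gives
\[
0.886\,\psi^\perp(x)\le\psi(x)\le3\,\psi^\perp(x/3).
\]
\end{example}

\begin{example}[Common shock model]\label{ex:cs}
For $0\le\vartheta\le1$, let $S(\ell_0,\vartheta)$ consist of $\ell_0$ lines with claims of size $1$. A common shock hits all of them at rate $\vartheta$, and each line is also hit alone at rate $1-\vartheta$. Then $\rho=1+(\ell_0-1)\vartheta$. The quadratic form in Definition \ref{def:block} is $(1-\vartheta)\sum_jb_j^2+\vartheta(\sum_jb_j)^2$, and so
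\begin{equation}\label{cs}
\frac{Q}{Q^\perp}=1+(\ell_0-1)\vartheta,\qquad
\frac{\Lambda}{\Lambda^\perp}=1-\vartheta+\frac{\vartheta}{\ell_0}.
\end{equation}
Take a single line as block $A$ and $S(\ell_0,1)$ as block $C$, and choose $h$ so that $\varphi^\perp(x)\to0.01$. Then $\varphi(x)\to0.1$ for $\ell_0=2$, and $\varphi(x)\to0.01^{1/100}\approx0.955$ for $\ell_0=100$. A common shock can thus turn almost certain ruin into almost certain survival.
\end{example}

\begin{example}[Weak correlation does not limit the loss]
Take $S(\ell_0,\vartheta)$ with $\vartheta>0$ and no reinsurance. The adjustment coefficients $r$ and $r^\perp$ solve
\[
\ell_0(1-\vartheta)(e^r-1)+\vartheta(e^{\ell_0r}-1)=(1+\eta)\ell_0r,
\qquad e^{r^\perp}-1=(1+\eta)r^\perp .
\]
As $\eta\to\infty$, we have $r^\perp\sim\log\eta$ and $r\sim\ell_0^{-1}\log\eta$. Suppose that $\varphi(x)\ge\varphi^\perp(x/a)^a$ for some $a\ge1$ and all $x$. Then $\psi(x)\le a\psi^\perp(x/a)$, and the Cram\'er--Lundberg asymptotics force $a\ge r^\perp/r$, which tends to $\ell_0$. Hence $\ell$ cannot be replaced by a smaller number in Theorem \ref{thm:surv}, however close $\rho$ is to $1$.
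\end{example}

\section{Conclusion}

When each line can be reinsured dynamically, independence is no longer the most favourable case, either for the shareholders or for solvency. Coinciding claims can be a large advantage, and the diffusion approximation cannot detect this. The effect of dependence is bounded by powers rather than by constant factors, and for a given number of simultaneous claims the powers found here are exact.

Two points are not settled. We have proved that the exponent $1/\rho$ is optimal only when $\rho$ is an integer. Also, our extremal portfolios have small loadings and, for dividends, a small discount rate. For fixed $\eta$, $\eta_1$ and $\delta$ the bounds remain valid, but we have not determined the exact range.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Lemma \ref{lem:kappa}.}
The operator $T_\delta$ preserves order. If $q$ is nonincreasing, then $k_q(x,y)$, $J_\bR q(x)$ and $T_\delta q(x)$ are nonincreasing in $x$. Taking no reinsurance shows that $T_\delta q\le q_0:=(\delta+\beta)/p$ for every $q$. Hence the nonincreasing functions $q_{i+1}=T_\delta q_i$ decrease to a nonincreasing limit $\kappa_\delta\ge0$. By dominated convergence, $J_\bR q_i\downarrow J_\bR\kappa_\delta$. The infima over $i$ and over $\bR$ commute, so $T_\delta\kappa_\delta=\kappa_\delta$. If $q\le T_\delta q$, then $q\le q_i$ for all $i$ by induction. This proves (a).

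For the constant function $q=\Phi$,
\[
1-e^{-k_q(x,Z_\bR)}\ge1-e^{-\Phi Z_\bR}\ge1-e^{-\Phi|u|}-\Phi\,(|u|-Z_\bR).
\]
By (\ref{Phi}) and (\ref{prem}), it follows that $\delta+J_\bR q\ge\Phi\,(p-\mu+\mu_\bR)\ge\Phi\,p_\bR$. So $\Phi\le\kappa_\delta$ by (a). By construction, $\kappa_\delta$ is nondecreasing in $\delta$. Its limit as $\delta\downarrow0$ is at least $\kappa_0$, and it is a fixed point of $T_0$, again because infima commute. By (a), it equals $\kappa_0$. $\square$

\bigskip
Before proving Proposition \ref{prop:rep}, we record a change of variables formula and construct nearly optimal contracts. Put
\[
W(x)=W_\delta(x)=\exp\int_0^x\kappa_\delta,\qquad w(x)=\kappa_\delta(x)W(x)\qquad(x\ge0),
\]
and $W=0$ on $(-\infty,0)$. We use $w$ as the derivative of $W$ at every point. By (\ref{LJ}), $\mathcal L_\bR(W)\le0$ for all $\bR$; when $p_\bR\le0$ this is immediate.

If $Y\ge0$ is a continuous path of finite variation, then $W(Y_t)-W(Y_0)=\int_0^tw(Y_s)\,dY_s$. This is the chain rule when $w$ is continuous, and it extends to primitives of locally bounded Borel functions by the monotone class theorem. We apply it to $X$, add the jumps and compensate those due to claims. Since $X_t\le x+pt$, all terms are integrable. For a bounded stopping time $S$ we obtain
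\begin{equation}\label{dynkin}
E_x\big[e^{-\delta S}W(X_S);\,S<\tau\big]+E_x\int_{[0,S\wedge\tau)}e^{-\delta s}\,dD^W_s
\le W(x)+E_x\int_0^{S\wedge\tau}e^{-\delta s}\mathcal L_{\bR_s}(W)(X_s)\,ds .
\end{equation}
Here $dD^W_s$ equals $w(X_s)\,dD_s$ on the continuous part of $D$, and $W(X_s)-W(X_{s+})$ at a lump payment. Equality holds if ruin can occur only through a claim.

\medskip\noindent\textbf{Lemma A.1.} \emph{Let $\delta,\eps>0$. There is a countably valued Borel map $x\mapsto\br(x)\in\bF$ such that $\inf_xp_{\br(x)}>0$ and $\mathcal L_{\br(x)}(W)(x)\ge-2\eps pW(x)$ for all $x\ge0$.}

\medskip\noindent\textbf{Proof.}
Let $\{z_i\}$ be a countable dense subset of $[0,\infty)$ that contains $0$ and all discontinuities of $\kappa_\delta$. Choose $\bR^i$ with $p_{\bR^i}>0$ and $\delta+J_{\bR^i}\kappa_\delta(z_i)\le p_{\bR^i}(\kappa_\delta(z_i)+\eps)$. For each $x$ there is an index $i$ with $z_i\le x$ and $\kappa_\delta(z_i)\le\kappa_\delta(x)+\eps$. Put $\br(x)=\bR^i$ for the first such index. Since $J_{\bR^i}\kappa_\delta$ is nonincreasing,
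\[
\delta+J_{\br(x)}\kappa_\delta(x)\le p_{\br(x)}\,(\kappa_\delta(x)+2\eps).
\]
This gives $p_{\br(x)}\ge\delta/(\kappa_\delta(0)+2\eps)$ and, by (\ref{LJ}), the second assertion. $\square$

\medskip
The feedback strategy $\bR_t=\br(X_{t-})$ is well defined, because the motion between claims is obtained by inverting $y\mapsto\int^y dz/p_{\br(z)}$. Let $\sigma_b$ be the first time at which the surplus equals $b$, where $b\ge x$. For this strategy without dividends, take $S=t\wedge\sigma_b$ in the equality case of (\ref{dynkin}) and let $t\to\infty$. This gives
\begin{equation}\label{hit}
E_x\big[e^{-\delta\sigma_b};\,\sigma_b<\tau\big]\ge\frac{W_\delta(x)}{W_\delta(b)}-\frac{2\eps p}{\delta}.
\end{equation}

\medskip\noindent\textbf{Proof of Proposition \ref{prop:rep}.}
(a) Note that $B(x)=W(x)/\inf_{b\ge x}w(b)$, and that $w\ge\Phi>0$. For $b\ge x$, let $\pi$ use the feedback $\br$ and pay out the net premium while the surplus is at $b$. The equality case of (\ref{dynkin}), with $S=t\to\infty$, gives
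$w(b)V^\pi(x)\ge W(x)-2\eps pW(b)/\delta$. Since $\eps$ and $b$ are arbitrary, $V(x)\ge B(x)$.

Conversely, let $\pi=(\bR,D)$ be any strategy. Let $\tilde\pi$ use the same contracts but withhold the first $x$ units of dividends, that is, $\tilde D_t=(D_{t\wedge\tau}-x)^+$. It is ruined no earlier than $\pi$, and $V^\pi(x)\le x+V^{\tilde\pi}(x)$. Whenever $\tilde\pi$ pays, its surplus exceeds that of $\pi$ by $x$, so at least $x$ remains after the payment. Thus $d\tilde D^W\ge\inf_{b\ge x}w(b)\,d\tilde D$, and (\ref{dynkin}) gives $V^{\tilde\pi}(x)\le B(x)$.

\smallskip
(b) We first show that $\sigma_b\wedge\tau<\infty$ almost surely under every strategy without dividends. Let $c=(\eta_1-\eta)\mu>0$, so that $p_\bR=(1+\eta_1)\mu_\bR-c$. Choose $M$ with $(1+\eta_1)\int(|u|-M)^+d\nu\le c/2$, and write $a=\int(Z_\bR\wedge M)\,d\nu$. Then $p_\bR\le(1+\eta_1)a-c/2$ and $\int(Z_\bR\wedge M)^2d\nu\ge a^2/\beta$. For $\theta>0$, the bounded function $g(y)=e^{-\theta\max\{y,-M\}}$ satisfies, for $y\in[0,b]$,
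\begin{align*}
p_\bR\,g'(y)+\int\big(g(y-Z_\bR)-g(y)\big)\,d\nu
&\ge g(y)\Big(-\theta p_\bR+\int\big(e^{\theta(Z_\bR\wedge M)}-1\big)\,d\nu\Big)\\
&\ge g(y)\Big(\frac{\theta c}2-\eta_1\theta a+\frac{\theta^2a^2}{2\beta}\Big)
\ge g(y)\,\frac{\theta c-\eta_1^2\beta}{2}.
\end{align*}
For large $\theta$, the right side is bounded below by a positive constant. Dynkin's formula then gives $E_x(\sigma_b\wedge\tau)<\infty$.

By (\ref{dynkin}) with $\delta=0$, we now have $P_x(\tau=\infty)\le P_x(\sigma_b<\tau)\le W_0(x)/W_0(b)$. Letting $b\to\infty$ gives $\varphi(x)\le\exp(-\int_x^\infty\kappa_0)$.

For $0\le v<\eta\mu$, let $\chi_v(b)$ be the survival probability from $b$ when no reinsurance is bought and dividends are paid at the constant rate $v$. The drift is positive, so $\chi_v(b)\to1$ as $b\to\infty$. Use $\br$ until $\sigma_b$ and no reinsurance afterwards. By (\ref{hit}) with $\eps\downarrow0$, we get $\varphi(x)\ge\chi_0(b)W_\delta(x)/W_\delta(b)$. Let $\delta\downarrow0$, using Lemma \ref{lem:kappa}(b), and then let $b\to\infty$. This gives the reverse inequality.

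\smallskip
(c) Paying dividends at rate $v$ after $\sigma_b$ gives, in the same way, $\delta V(x)\ge v\chi_v(b)W_\delta(x)/W_\delta(b)$. Hence $\liminf_{\delta\downarrow0}\delta V(x)\ge\eta\mu\varphi(x)$.

For the upper limit we use (a) and $\delta/\Phi\to\eta\mu$. If $\varphi(x)=1$, it suffices to note that $B(x)\le1/\Phi$. Otherwise, given $\eps>0$, choose $b_0>x$ with $\kappa_0(b_0)>0$ and $\exp(-\int_x^{b_0}\kappa_0)\le\varphi(x)+\eps$. Treating $b\le b_0$ and $b>b_0$ separately, we find
\[
B(x)\le\max\Big\{\frac1{\kappa_0(b_0)},\ \frac{\varphi(x)+\eps}{\Phi}\Big\}.
\]
Therefore $\limsup_{\delta\downarrow0}\delta V(x)\le\eta\mu(\varphi(x)+\eps)$. $\square$

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:spec}.}
Let $g_j$ be bounded Borel functions with $g_j(0)=0$, and put $\bar g_j=E\,g_j(U_j)$. By the definition of $\rho$, we have $\sum_{i\ne j}\lambda_{ij}\bar g_i\bar g_j\le(\rho-1)\sum_j\lambda_j\bar g_j^{\,2}$. Since the severities are independent,
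\begin{equation}\label{quad}
\int\Big(\sum_jg_j(u_j)\Big)^2d\nu
=\sum_j\lambda_jE\big[g_j(U_j)^2\big]+\sum_{i\ne j}\lambda_{ij}\bar g_i\bar g_j
\le\rho\sum_j\int g_j(u_j)^2\,d\nu .
\end{equation}
For $c>0$ and $y\in[0,\infty]$, let $H_c(y)=\int_0^y(c-s)^+ds$. This function is nondecreasing, and it is constant on $[c,\infty]$. For finite $y$ we have $H_c(y)\ge cy-y^2/2$, with equality on $[0,c]$. Apply (\ref{quad}) to $g_j=f_j\wedge c$. Omitting the arguments $u_j$, we get
\begin{align*}
\int H_c\Big(\frac1\rho\sum_jf_j\Big)d\nu
&\ge\frac c\rho\int\sum_jg_j\,d\nu-\frac1{2\rho^2}\int\Big(\sum_jg_j\Big)^2d\nu\\
&\ge\frac1\rho\sum_j\int\Big(cg_j-\frac{g_j^2}2\Big)d\nu
=\frac1\rho\sum_j\int H_c(f_j)\,d\nu .
\end{align*}
Now integrate with respect to $e^{-c}dc$ and use $\int_0^\infty H_c(y)e^{-c}dc=1-e^{-y}$. $\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop:comp}.}
We use two facts. First, the independent counterpart has
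\[
J^\perp_\bR q(x)=\sum_j\int\big(1-e^{-k_q(x,R_j(u_j))}\big)\,\nu(du).
\]
Second, if $q$ is nonincreasing, then $k_q(x,\cdot)$ is a convex function from $[0,\infty)$ to $[0,\infty]$ that vanishes at $0$. In particular, it is superadditive. Fix $x\ge0$ and $\bR$ with $p_\bR>0$.

For the first inequality, let $q=\kappa_\delta^\perp/\rho+(1-1/\rho)\delta/p$ and $k=k_{\kappa^\perp_\delta}(x,\cdot)$. Then
\[
k_q(x,Z_\bR(u))\ge\frac1\rho\,k(Z_\bR(u))\ge\frac1\rho\sum_jk(R_j(u_j)).
\]
Lemma \ref{lem:spec} with $f_j=k\circ R_j$ gives
\[
J_\bR q(x)\ge\frac1\rho J_\bR^\perp\kappa_\delta^\perp(x)\ge\frac1\rho\big(p_\bR\,\kappa_\delta^\perp(x)-\delta\big).
\]
Since $p_\bR\le p$, we obtain $\delta+J_\bR q(x)\ge p_\bR\,q(x)$. Thus $q\le T_\delta q$, and $q\le\kappa_\delta$ by Lemma \ref{lem:kappa}(a).

For the second inequality, let $q(y)=\kappa_\delta(\ell y)$ and $k=k_{\kappa_\delta}(\ell x,\cdot)$. Then $k_q(x,y)=k(\ell y)/\ell$. For $\nu$-almost every $u$, at most $\ell$ of the numbers $R_j(u_j)$ are nonzero. By convexity,
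\[
k(Z_\bR(u))\le\frac1\ell\sum_jk(\ell R_j(u_j))=\sum_jk_q(x,R_j(u_j)).
\]
The function $1-e^{-y}$ is increasing and subadditive, so $J_\bR\kappa_\delta(\ell x)\le J^\perp_\bR q(x)$. Therefore
\[
p_\bR\,q(x)\le\delta+J_\bR\kappa_\delta(\ell x)\le\delta+J^\perp_\bR q(x).
\]
Thus $q\le T_\delta^\perp q$, and $q\le\kappa_\delta^\perp$. $\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:surv}.}
Proposition \ref{prop:comp} with $\delta=0$ gives
\[
\frac1\rho\int_x^\infty\kappa_0^\perp\le\int_x^\infty\kappa_0\le\int_x^\infty\kappa_0^\perp(y/\ell)\,dy=\ell\int_{x/\ell}^\infty\kappa_0^\perp .
\]
Now apply Proposition \ref{prop:rep}(b). The bounds for $\psi$ follow from Bernoulli's inequality. $\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:div}.}
We claim that $K\kappa_\delta\ge(K\kappa^\perp_\delta)^{1/\rho}$. If $K=p/\delta$, this follows from Proposition \ref{prop:comp} and the weighted arithmetic--geometric mean inequality. If $K=e/\Phi$, then $K\kappa_\delta\ge e$ and $K\kappa_\delta\ge K\kappa_\delta^\perp/\rho$. Since $\log\rho\le\rho-1$, this gives
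\[
K\kappa_\delta\ge(K\kappa^\perp_\delta/\rho)^{1/\rho}\,e^{1-1/\rho}\ge(K\kappa^\perp_\delta)^{1/\rho}.
\]
The claim and the inequality $\kappa_\delta\ge\kappa_\delta^\perp/\rho$ show that $B(x)/K\le(B^\perp(x)/K)^{1/\rho}$.

Next, $K\kappa_\delta\ge K\Phi\ge1$. Hence $K\kappa_\delta^\perp(b)\ge K\kappa_\delta(\ell b)\ge(K\kappa_\delta(\ell b))^{1/\ell}$. Also $\int_x^b\kappa_\delta^\perp\ge\ell^{-1}\int_{\ell x}^{\ell b}\kappa_\delta$. These two inequalities show that $B^\perp(x)/K\le(B(\ell x)/K)^{1/\ell}$. Both assertions now follow from Proposition \ref{prop:rep}(a). $\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop:block}.}
The independent counterpart of the $\eps$-portfolio is the $\eps$-portfolio built from $A^\perp$ and $C^\perp$. So it is enough to prove the first limit.

Under either hypothesis, the retained loss of an $A$-event has the form $\bb\cdot u$ with $0\le b_j\le1$, and every such $\bb$ is available. The catastrophe block can be fully retained or fully ceded. Let $a_\bR=\int\bb\cdot u\,d\nu_A$ be the expected loss \emph{retained} in $A$ per unit time. Let $c_\bR\in[0,m_\eps]$ be the expected loss \emph{ceded} in the catastrophe block per unit time. By (\ref{prem}) and the choice of the loadings,
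\begin{equation}\label{pR}
p_\bR=(1+\eps)(a_\bR-c_\bR).
\end{equation}
Events that cause a catastrophe claim arrive at rate $\Lambda_\eps=h\Lambda\eps^2/(2L)$. Let $\mathcal E=\{u:|u|\le L^2\}$. The exponential moment gives
\begin{equation}\label{tail}
\int_{\mathcal E^c}(1+|u|^2)\,d\nu_A=O(\eps^3).
\end{equation}

\emph{Upper bound.} Fix $\theta\in(0,1)$, and put $\gamma=\theta hQ\Lambda/L$ and $z_1=1/(\eps L^2)$. For a surplus $y\ge0$, write $z=y+L^2$. Define $q(y)=\gamma/z$ if $z\le z_1$, and $q(y)=0$ otherwise. We show that $q\le T_0q$ for small $\eps$. Only the case $z\le z_1$ needs proof, and all estimates below are uniform in such $z$ and in $\bR$.

For a retained loss $Z$,
\[
1-e^{-k_q(y,Z)}\ge G(Z/z),\qquad\text{where } G(v)=1-\big((1-v)^+\big)^\gamma .
\]
Since $0<\gamma<1$ for small $\eps$, the binomial series gives $G(v)\ge\gamma v+\gamma(1-\gamma)v^2/2$ on $[0,1]$.

Consider first the $A$-events. We have $\int(\bb\cdot u)^2d\nu_A\ge Qa_\bR^2$, and $\max_jb_j$ is at most a constant times $a_\bR$. So (\ref{tail}) gives, for small $\eps$,
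\[
\int_{\mathcal E}\bb\cdot u\,d\nu_A\ge(1-\eps^2)\,a_\bR,\qquad
\int_{\mathcal E}(\bb\cdot u)^2\,d\nu_A\ge(1-\eps)\,Qa_\bR^2 .
\]
On $\mathcal E$ we have $\bb\cdot u\le z$. With $v=a_\bR/z$, the contribution of $A$ to $J_\bR q(y)$ is therefore at least
\begin{align*}
\gamma(1-\eps^2)v+\tfrac12\gamma(1-\gamma)(1-\eps)Qv^2
&\ge\gamma(1+\eps)v-\frac{\gamma(\eps+\eps^2)^2}{2Q(1-\gamma)(1-\eps)}\\
&=\frac\gamma z(1+\eps)a_\bR-(\theta+o(1))\Lambda_\eps ,
\end{align*}
where the inequality comes from completing the square.

Consider next a catastrophe event. Its gross loss is $Y=|u|/\eps$, where $u$ is the claim vector before rescaling, and its retained loss is some $Z\le Y$. If $Z\ge z$, then $G(Z/z)=1$. Otherwise $G(Z/z)\ge\gamma Z/z$. In both cases,
\[
G(Z/z)+\frac\gamma z(Y-Z)\ge\min\{1,\gamma Y/z\}\ge\min\{1,\gamma L^2|u|\}.
\]
Since $\gamma L^2\to\infty$, these events contribute at least $(1-o(1))\Lambda_\eps-\gamma c_\bR/z$ to $J_\bR q(y)$.

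We add the two contributions and use $\theta<1$, $c_\bR\ge0$ and (\ref{pR}). This gives $J_\bR q(y)\ge p_\bR\,q(y)$ for small $\eps$. Hence $q\le\kappa_0$, and by Proposition \ref{prop:rep}(b),
\[
\varphi(x)\le\exp\Big(-\int_x^\infty q\Big)=\big((x+L^2)L^2\eps\big)^\gamma\longrightarrow e^{-\theta hQ\Lambda}.
\]
Letting $\theta\uparrow1$ gives $\limsup_{\eps\downarrow0}\varphi(x)\le e^{-hQ\Lambda}$.

\smallskip
\emph{Lower bound.} Since $\varphi$ is nondecreasing, we may take $x=0$. Let $\bb^*$ attain the minimum that defines $Q$, and put $x_1=Q/(\eps\max_jb_j^*)$. We use a strategy with three stages.

In the first stage, no reinsurance is bought until the surplus reaches $1/L$. We have $p\ge\mu_A$, and the rate of events is bounded. So this level is reached before the first event with probability $1-O(1/L)$.

In the second stage, which lasts until the surplus reaches $x_1$, the catastrophe block is fully retained and $A$ is retained in the proportions $\bb=\eps X_{t-}\bb^*/Q$. These are at most $1$, by the choice of $x_1$. (This is the growth-optimal rule of \citet{Kelly}, to first order. Retentions proportional to the surplus also appear in \citet{HT}.) By (\ref{pR}), the net premium rate is $(1+\eps)\eps X_{t-}/Q$.

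Call an event \emph{bad} if it causes a catastrophe claim, or if it is an $A$-event outside $\mathcal E$. By (\ref{tail}), bad events arrive at a rate $\Lambda'_\eps=(1+o(1))\Lambda_\eps$, and they are independent of the other events. If the bad events are deleted, then for small $\eps$ the process $\log X$ is a L\'evy process without positive jumps. Its mean per unit time is
\[
g_\eps=\frac{(1+\eps)\eps}{Q}+\int_{\mathcal E}\log\Big(1-\frac{\eps\,\bb^*\cdot u}{Q}\Big)\,d\nu_A=\frac{\eps^2}{2Q}+O(\eps^3).
\]
By Wald's identity, the time $\sigma$ that this process needs to go from $\log(1/L)$ to $\log x_1$ has mean
\[
E\sigma=\frac{\log(Lx_1)}{g_\eps}=(1+o(1))\,\frac{2QL}{\eps^2}.
\]
By Jensen's inequality, the second stage is completed before the first bad event with probability
\[
E\,e^{-\Lambda_\eps'\sigma}\ge e^{-\Lambda'_\eps E\sigma}\longrightarrow e^{-hQ\Lambda}.
\]

In the third stage, which lasts for ever, the catastrophe block is fully ceded and $\bb=3m_\eps\bb^*/\eps$. These proportions are $O(1/L)$, so they are admissible. Now $a_\bR=3m_\eps/\eps$, and the drift is $p_\bR-a_\bR=(2-\eps)m_\eps\ge m_\eps$. By the Pollaczek--Khinchine formula, the maximal aggregate loss of this Cram\'er--Lundberg process has mean
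\[
\frac{\int(\bb\cdot u)^2d\nu_A}{2(p_\bR-a_\bR)}\le\frac{9Qm_\eps}{2\eps^2}=O\Big(\frac1{\eps L}\Big).
\]
By Markov's inequality, ruin from $x_1$ has probability $O(1/L)$.

The three stages together give $\liminf_{\eps\downarrow0}\varphi(0)\ge e^{-hQ\Lambda}$. $\square$

\bigskip\noindent\textbf{Proof of Corollary \ref{cor}.}
First use the given portfolio as $C$ and the new line as $A$. Then $Q=Q^\perp$. Also $\Lambda<\Lambda^\perp$, because some events hit more than one line. By Proposition \ref{prop:block},
\[
\varphi(x)/\varphi^\perp(x)\longrightarrow e^{h(Q^\perp\Lambda^\perp-Q\Lambda)},
\]
which is arbitrarily large when $h$ is large.

Next use the given portfolio as $A$ and the new line as $C$, so that $\Lambda=\Lambda^\perp$. For $\bb\ge0$,
\[
\int(\bb\cdot u)^2d\nu_A=\int(\bb\cdot u)^2d\nu_A^\perp+\sum_{i\ne j}\lambda_{ij}b_ib_jE(U_i)E(U_j).
\]
The constraint on $\bb$ is the same in both portfolios. Under it, the first term on the right has a unique minimizer, with $b_j$ proportional to $E(U_j)/E(U_j^2)>0$. The second term is nonnegative, and it is positive at that minimizer. Hence $Q>Q^\perp$, and the limit above is arbitrarily small when $h$ is large.

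Finally, for each fixed portfolio, $V(x)/V^\perp(x)\to\varphi(x)/\varphi^\perp(x)$ as $\delta\downarrow0$, by Proposition \ref{prop:rep}(c). $\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:range}.}
(a) All pairs lie in the stated region, by Theorem \ref{thm:surv} and $\rho\le\ell\le\ell_0$. For the converse, take $S(\ell_0,\vartheta)$ from Example \ref{ex:cs} as one block, and a single line with claims of size $1$ as the other. Put $\alpha=Q\Lambda/(Q^\perp\Lambda^\perp)$, and let $\vartheta$ range over $[0,1]$. By (\ref{cs}), $\alpha$ takes every value in $[1/\ell_0,1]$ when $S(\ell_0,\vartheta)$ is block $C$, and every value in $[1,\ell_0]$ when it is block $A$. Given $\xi\in(0,1)$, choose $h$ with $e^{-hQ^\perp\Lambda^\perp}=\xi$. By Proposition \ref{prop:block}, $(\varphi^\perp(0),\varphi(0))\to(\xi,\xi^\alpha)$. These points are dense in the region.

(b) The two portfolios with $\vartheta=1$ have $\rho=\ell=\ell_0$. For small $\eps$ we have $e\eta<1+\eta$, so that $\delta K\to e\eta\mu$ as $\delta\downarrow0$. Suppose that $V(x)\le x+cK^{1-\theta}V^\perp(x)^\theta$ always holds, with a constant $c$. Multiply by $\delta/(\eta\mu)$ and let $\delta\downarrow0$. Proposition \ref{prop:rep}(c) gives $\varphi(x)\le ce^{1-\theta}\varphi^\perp(x)^\theta$. For the portfolio with $\alpha=1/\ell_0$, letting $\eps\downarrow0$ yields
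\[
\xi^{1/\ell_0}\le ce^{1-\theta}\xi^\theta\qquad\text{for all }\xi\in(0,1).
\]
This forces $\theta\le1/\ell_0$. In the same way, the inequality $V^\perp(x)\le x+cK^{1-\theta}V(\ell_0x)^\theta$, applied to the portfolio with $\alpha=\ell_0$, yields $\xi\le ce^{1-\theta}\xi^{\ell_0\theta}$ for all $\xi\in(0,1)$. This also forces $\theta\le1/\ell_0$. $\square$

\begin{thebibliography}{99}

\bibitem[Asmussen \& Albrecher(2010)]{AA}
Asmussen, S. \& Albrecher, H. (2010), \emph{Ruin Probabilities}, 2nd edn, World Scientific.

\bibitem[Avram et al.(2007)]{APP}
Avram, F., Palmowski, Z. \& Pistorius, M.~R. (2007), `On the optimal dividend problem for a spectrally negative L\'evy process', \emph{Annals of Applied Probability} \textbf{17}, 156--180.

\bibitem[Azcue \& Muler(2005)]{AM}
Azcue, P. \& Muler, N. (2005), `Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model', \emph{Mathematical Finance} \textbf{15}, 261--308.

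\bibitem[Bai et al.(2013)]{BCZ}
Bai, L., Cai, J. \& Zhou, M. (2013), `Optimal reinsurance policies for an insurer with a bivariate reserve risk process in a dynamic setting', \emph{Insurance: Mathematics and Economics} \textbf{53}, 664--670.

\bibitem[Chen et al.(2020)]{CYW}
Chen, M., Yuen, K.~C. \& Wang, W. (2020), `Optimal reinsurance and dividends with transaction costs and taxes under thinning structure', arXiv:2007.00233.

\bibitem[Cossette \& Marceau(2000)]{CM}
Cossette, H. \& Marceau, E. (2000), `The discrete-time risk model with correlated classes of business', \emph{Insurance: Mathematics and Economics} \textbf{26}, 133--149.

\bibitem[Frostig(2003)]{Frostig}
Frostig, E. (2003), `Ordering ruin probabilities for dependent claim streams', \emph{Insurance: Mathematics and Economics} \textbf{32}, 93--114.

\bibitem[Gudmundarson et al.(2021)]{GGM}
Gudmundarson, R.~L., Guerra, M. \& de Moura, A.~B. (2021), `Minimizing ruin probability under dependencies for insurance pricing', arXiv:2108.10075.

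\bibitem[Han et al.(2018)]{HLY}
Han, X., Liang, Z. \& Yuen, K.~C. (2018), `Optimal proportional reinsurance to minimize the probability of drawdown under thinning-dependence structure', \emph{Scandinavian Actuarial Journal} \textbf{2018}(10), 863--889.

\bibitem[Hipp \& Vogt(2003)]{HV}
Hipp, C. \& Vogt, M. (2003), `Optimal dynamic XL reinsurance', \emph{ASTIN Bulletin} \textbf{33}, 193--207.

\bibitem[H{\o}jgaard \& Taksar(1999)]{HT}
H{\o}jgaard, B. \& Taksar, M. (1999), `Controlling risk exposure and dividends payout schemes: insurance company example', \emph{Mathematical Finance} \textbf{9}, 153--182.

\bibitem[Kelly(1956)]{Kelly}
Kelly, J.~L. (1956), `A new interpretation of information rate', \emph{Bell System Technical Journal} \textbf{35}, 917--926.

\bibitem[Kuznetsov et al.(2012)]{KKR}
Kuznetsov, A., Kyprianou, A.~E. \& Rivero, V. (2012), `The theory of scale functions for spectrally negative L\'evy processes', in \emph{L\'evy Matters II}, Springer, pp.~97--186.

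\bibitem[Masoumifard \& Zokaei(2020a)]{MZa}
Masoumifard, K. \& Zokaei, M. (2020a), `Stochastic optimization of the dividend strategy with reinsurance in correlated multiple insurance lines of business', arXiv:2002.03295.

\bibitem[Masoumifard \& Zokaei(2020b)]{MZb}
Masoumifard, K. \& Zokaei, M. (2020b), `The optimal dynamic reinsurance strategies in multidimensional portfolio', arXiv:2001.01646.

\bibitem[Schmidli(2001)]{Schmidli}
Schmidli, H. (2001), `Optimal proportional reinsurance policies in a dynamic setting', \emph{Scandinavian Actuarial Journal} \textbf{2001}(1), 55--68.

\bibitem[Wang \& Yuen(2005)]{WY}
Wang, G. \& Yuen, K.~C. (2005), `On a correlated aggregate claims model with thinning-dependence structure', \emph{Insurance: Mathematics and Economics} \textbf{36}, 456--468.

\bibitem[Wei et al.(2018)]{WLY}
Wei, W., Liang, Z. \& Yuen, K.~C. (2018), `Optimal reinsurance in a compound Poisson risk model with dependence', \emph{Journal of Applied Mathematics and Computing} \textbf{58}, 389--412.

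\end{thebibliography}
\end{document}
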